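# ON SUFFICIENT REDUCTION WITHOUT NORMAL ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* In the inverse regression model $X=\Gamma v_Y+\epsilon$ with $v_Y\in\mathbb R^d$, normal errors give a sufficient reduction with $d$ coordinates, and elliptical errors give one with $d+1$. We determine what is possible for other errors, allowing nonlinear reductions and arbitrary dependence. For analytic error densities and generic loadings we prove a Koopman–Pitman–Darmois theorem. A reduction of dimension $k$ forces the log density, up to a linear term and a finite choice of branch, to be a function of $k$ polynomials of degree at most $k+1$. We list all such errors that admit at most $2d$ coordinates, and show that the list ceases to be complete at $2d+1$. Approximate sufficiency, in contrast, needs no such structure. When the error is a normal vector plus an arbitrary vector of comparable norm, $d+1$ explicit coordinates lose only $O(d^2/\sqrt p)$ of the information in $p$ predictors, for most loadings and every response. The rate in $p$ of the underlying normal approximation is optimal.

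*Key words and phrases:* Duality, inverse model-based reduction, Koopman–Pitman–Darmois theorem, nonlinear sufficient dimension reduction, score function.

## 1. Introduction

A regression with many predictors is easier to display and to model once the predictors have been replaced by a few coordinates. For a response $Y\in\mathbb R$ and predictors $X\in\mathbb R^p$, a Borel map $\mathcal R:\mathbb R^p\to\mathbb R^k$ is a sufficient reduction of dimension $k$ if

$$Y\perp\!\!\!\perp X\mid \mathcal R(X).\tag{1.1}$$

Model-based methods derive $\mathcal R$ from a model for $X$ given $Y$. If the conditional means span $d$ dimensions and the errors are normal, then $d$ linear coordinates suffice (Cook, 2007; Cook and Forzani, 2008). Bura and Forzani (2015) showed that elliptical errors call for one further, quadratic, coordinate. Bura et al. (2016) treated exponential families. Each of these studies chooses a family and computes its reduction. The general theory of Lee et al. (2013) provides a minimal sufficient $\sigma$-field, but not the number of coordinates that it needs.

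Xu and Wang (2021) argued that the reduction itself, rather than a subspace, is the proper target, and computed it in the dual space from distances. Their model does not require normal errors. Sufficiency comes instead from an assumption that links the inverse mean to the central subspace. They also suggested extensions to general dissimilarities and to kernels. This raises a prior question. For which errors does a low-dimensional reduction exist, linear or not, and what can be done for the others?

In this article we answer the question in three steps. First, a duality between points and directions shows that a low-dimensional reduction forces the error density to be built from a few polynomials. Second, we classify the densities that admit at most $2d$ coordinates. This gives converses to the normal and elliptical results above. Third, we show that $d+1$ coordinates remain nearly sufficient in high dimensions for errors with no algebraic structure.

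The first step is related to the Koopman–Pitman–Darmois theorem (Koopman, 1936; Barankin and Maitra, 1963), which rests on independent observations. Here there is a single observation whose components may depend on each other in any way. The third step is related to the normality of typical projections (Diaconis and Freedman, 1984; Hall and Li, 1993; Reeves, 2016). Sufficiency, however, requires control of a projection given *all* the remaining coordinates. Yang et al. (2020) analyzed likelihood ratios of random shifts for Metropolis algorithms, under sparse dependence and bounds on third derivatives. We need neither condition.

Section 2 introduces the model and the duality. The classification is given in Section 3, and approximate reduction in Section 4. Section 5 contains a discussion. All proofs are in the Supplementary Materials.

## 2. A general inverse regression model

Consider the model

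$$X=\Gamma v_Y+\epsilon,\tag{2.2}$$

where $\Gamma\in\mathbb R^{p\times d}$, $v_y\in\mathbb R^d$, and $\epsilon$ is independent of $Y$. The intercept is absorbed into $\epsilon$. Let $\mathcal V$ be the support of $v_Y$ and $f$ the density of $\epsilon$. Write $\ell=\log f$, and let $s=\nabla\ell$ be the score. In Sections 2 and 3 we assume

**(C)** $\ell$ is real analytic on $\mathbb R^p$, and $f(x)\to0$ as $\|x\|\to\infty$.

This holds, for example, whenever $\epsilon$ has an independent nonsingular normal component.

### 2.1 Reduction via the score

Some regularity of $\mathcal R$ is needed, since a Borel map can encode all of $X$ in one number. We call $\mathcal R$ *regular* if it is continuously differentiable on some nonempty open set. Define

$$\mathcal S(x,\Gamma)=\operatorname{span}\{s(x-\Gamma v)-s(x-\Gamma v'):v,v'\in\mathcal V\}.$$

The following is a version of the rank criterion of Barankin and Katz (1959).

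**Proposition 1.** *Under (C), the least dimension of a regular sufficient reduction is $\max_x\dim\mathcal S(x,\Gamma)$. It is attained by a reduction that is analytic outside a closed null set.*

A reduction may exist for one particular $\Gamma$ because the error happens to be aligned with it. To isolate the role of the error law, we ask for a reduction for a set of loadings of positive Lebesgue measure. The reduction may depend on $\Gamma$, on $f$, and on the law of $v_Y$.

### 2.2 The dual characterization

Let $\partial_\gamma$ denote differentiation in the direction $\gamma$. The $j$th Taylor form of $\ell$ at $a$ is the homogeneous polynomial $L_{a,j}(\gamma)=\partial_\gamma^j\ell(a)/j!$. Symmetry of mixed derivatives gives

$$\nabla_\gamma L_{a,j+1}(\gamma)=\nabla_aL_{a,j}(\gamma)=\partial_\gamma^js(a)/j!.\tag{2.3}$$

Sufficiency concerns the dependence on the point $a$, for a fixed direction. By (2.3), we may instead fix the point and vary the direction, and then every function involved is a polynomial. Polynomial dependence on the direction was also used by Timorin (2012), for maps that send lines to plane curves.

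Let $\kappa=\kappa(f)$ be the largest number of algebraically independent polynomials among $L_{a,2},L_{a,3},\ldots$, maximized over $a$. Thus $1\le\kappa\le p$.

**Theorem 1.** *Assume (C).*

*(a) Suppose that $\mathcal V$ has at least $k+2$ points, and that a regular sufficient reduction of dimension $k$ exists for every $\Gamma$ in a set of positive measure. Then $\kappa\le k$.*

*(b) There are a vector $c$, polynomials $P_1,\ldots,P_\kappa$ of degrees $2,\ldots,\kappa+1$, a polynomial $P_*$ algebraic over $\mathbb R(P_1,\ldots,P_\kappa)$, and a function $G$, such that almost everywhere*

$$\ell(x)=c^\top x+G\{P_1(x),\ldots,P_\kappa(x),P_*(x)\}.\tag{2.4}$$

*(c) For every $\Gamma$ and every law of $v_Y$, there is a regular sufficient reduction of dimension at most $\binom{d+\kappa+1}{\kappa}-1$. If $d=1$ and $\mathcal V$ has more than $\kappa$ points, the least dimension equals $\kappa$ for almost every $\Gamma$.*

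Outside a null set, $P_*$ takes finitely many values once $P_1,\ldots,P_\kappa$ are given, so it only selects a branch. For fixed $d$ and infinite $\mathcal V$, the theorem shows that the dimension of the reduction stays bounded as $p$ grows if and only if $\kappa$ does. The count $k+2$ cannot be lowered: if $v_Y$ takes $k+1$ values, then $k$ likelihood ratios are sufficient for every $f$.

### 2.3 A toy example

Suppose that the errors are independent and identically distributed, with $\ell(x)=\sum_i\psi(x_i)$ and $\psi$ not a polynomial. Logistic and Student errors are examples. Choose $t$ at which no derivative of $\psi$ vanishes, and let $a=(t,\ldots,t)^\top$. Then $L_{a,j}(\gamma)$ is a nonzero multiple of $\sum_i\gamma_i^j$, and a Vandermonde determinant shows that $\kappa=p$. Hence, if $v_Y$ takes more than $p$ values, then for almost every $\Gamma$ no regular reduction can remove even one dimension.

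## 3. Models with at most $2d$ coordinates

For the smallest reductions, which matter most in graphical analysis, the densities can be listed.

**Theorem 2.** *Assume (C). Let $0\le r\le d$ and $p\ge d+r+3$, and suppose that no nonzero polynomial vanishes on $\mathcal V$. The following are equivalent.*

*(i) A regular sufficient reduction of dimension $d+r$ exists for every $\Gamma$ in a set of positive measure.*

*(ii) On all of $\mathbb R^p$,*

$$\ell=P_0+G(P_1,\ldots,P_r),\tag{3.5}$$

*where one of $P_0,\ldots,P_r$ is a quadratic polynomial $q$, and the others are affine.*

*Under (ii), the reduction*

$$\mathcal R(x)=\{\Gamma^\top\nabla q(x),P_1(x),\ldots,P_r(x)\}\tag{3.6}$$

*is sufficient for every $\Gamma$ and every law of $v_Y$. The equivalence fails for $r=d+1$ whenever $p>2d+4$.*

For $d=1$, the condition on $\mathcal V$ says that $\mathcal V$ is infinite. For any $d$, it is no restriction if the reduction must work for an unspecified function $v_y$, as in the naive model of Xu and Wang (2021).

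The case $r=0$ says that $d$ coordinates, even nonlinear ones, suffice only for normal errors. For $r=1$ there are exactly two families:

$$f(x)=e^{q(x)}g(b^\top x)\qquad\text{and}\qquad f(x)=e^{c^\top x}g\{q(x)\}.$$

The first contains the skew-normal laws. The second contains elliptical laws and normal mean–variance mixtures. It also contains curved laws, such as that of $(Z,\|Z\|^2+Z_0)$ with $(Z,Z_0)$ standard normal.

In the second family, (3.6) is equivalent to the dissimilarities $q(X-\Gamma v)$, $v\in\mathcal V$. When $q$ is a squared Mahalanobis distance, these amount to the $d$ coordinates in Gower's (1968) formula for adding a point, together with the distance from that point to the flat of the means.

## 4. Reduction when exact sufficiency fails

### 4.1 The proposed reduction

Suppose now that

$$\epsilon=W+Z,\qquad Z\sim N(0,I_p),\qquad\|W\|^2\le Kp,\tag{4.7}$$

where $K\ge1$ and $W$ is independent of $Z$. We may regard $Z$ as measurement error, standardized by a linear transformation. The law of $W$ is otherwise arbitrary. It may be discrete, multimodal, or strongly dependent.

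Let $\Gamma^\top\Gamma=I_d$ and $Q=I_p-\Gamma\Gamma^\top$. Let $J(x)$ be the point of the interval $[1/(36K),1]$ closest to $\|s(x)\|^2/p$. We propose the $d+1$ coordinates

$$\mathcal R(X)=(\hat v,\hat J),\qquad \hat J=J(QX),\qquad\hat v=\Gamma^\top X-\Gamma^\top s(QX)/\hat J.\tag{4.8}$$

Here $\hat v$ is a one-step likelihood correction of the least squares coordinates, in the manner of Le Cam, and $\hat J$ is its precision.

### 4.2 Theoretical properties

Put $U=\Gamma^\top\epsilon$ and $\xi=Q\epsilon=QX$. Let $\rho$ be the conditional law of $U$ given $\xi$ and $\Gamma$. With $\operatorname{KL}$ denoting Kullback–Leibler divergence, define

$$\mathcal D(\Gamma)=\mathrm E\left[\operatorname{KL}\left\{\rho\,\big\|\,N\big(\Gamma^\top s(\xi)/\hat J,\;I_d/\hat J\big)\right\}\,\Big|\,\Gamma\right].$$

This measures how far $\hat v$ is from $N(v_Y,I_d/\hat J)$, given the response and the entire residual $QX$. We measure the failure of (1.1) by the conditional mutual information $I\{Y;X\mid\mathcal R(X)\}$. This is the increase in the best logarithmic prediction loss caused by the reduction.

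**Theorem 3.** *Assume (4.7) and $p\ge d+3$. For every $\Gamma$, every law of $Y$, and every function $v_y$,*

$$I\{Y;X\mid\mathcal R(X)\}\le\mathcal D(\Gamma).$$

*If $\Gamma$ is uniformly distributed over the matrices with orthonormal columns, independently of $(W,Z)$, then*

$$\mathrm E\,\mathcal D(\Gamma)\le C_K\,d^2/\sqrt p,$$

*where $C_K$ depends only on $K$.*

By Markov's inequality, a single set of loadings of probability at least $1-\alpha$ has loss at most $C_Kd^2/(\alpha\sqrt p)$, for all responses and all signal strengths. The next result shows that no choice of mean and covariance gives a better order of normal approximation.

**Theorem 4.** *Fix $d$. There is $c>0$ such that, for all large $p$, some error law satisfying (4.7) with $K=6$ has*

$$\mathrm E\inf_{\nu}\operatorname{KL}(\rho\,\|\,\nu)\ge c/\sqrt p,$$

*where $\Gamma$ is uniform and $\nu$ ranges over all normal laws on $\mathbb R^d$.*

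## 5. Discussion

Our results indicate what the dissimilarity and kernel extensions suggested by Xu and Wang (2021) can achieve under (2.2). By Theorem 1, an exact reduction can always be built from polynomial dissimilarities between $X$ and the means. By Theorem 2, up to dimension $2d$ one quadratic and some linear functions are enough. When no exact reduction exists, Theorem 3 identifies the score as a transformation that nearly restores the normal theory.

The results are at the population level, and we have not addressed the estimation of $\Gamma$ or $s$. Theorems 1 and 2 use analyticity, so they do not cover errors with bounded support. Theorem 4 concerns the normal approximation, and is not a lower bound for every reduction of dimension $d+1$. We do not know whether the factor $d^2$ in Theorem 3 is optimal.

## Supplementary Materials

An analytic function on a connected open set that vanishes on a set of positive measure vanishes identically. We often apply this to minors: a bound on the rank of a family of analytic vectors extends from a set of positive measure to the whole space.

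### S1. Proof of Proposition 1

Fix $v_0\in\mathcal V$, and let $g_v(x)=\ell(x-\Gamma v)-\ell(x-\Gamma v_0)$ for $v\in\mathcal V$. The gradients of these functions span $\mathcal S(x,\Gamma)$. The law of $Y$ given $X=x$ is proportional to $\exp\{g_{v_y}(x)\}P_Y(dy)$.

If $\mathcal R$ is sufficient, this law is a function of $\mathcal R(x)$ outside a null set. By continuity in $v$, so is every $g_v$. If $\mathcal R$ is also regular, it is continuously differentiable with constant rank $m\le k$ on some open set. In suitable local coordinates it depends only on the first $m$ coordinates. By Fubini's theorem and continuity, so does every $g_v$. Hence $\dim\mathcal S(x,\Gamma)\le k$ on an open set, and therefore everywhere.

Conversely, let $k$ be the maximal dimension. The case $k=0$ is trivial. Otherwise choose $g=(g_{v_1},\ldots,g_{v_k})$ of rank $k$ at some point, and hence outside a closed null set. Each point of rank $k$ has a neighborhood on which all $g_v$ are functions of $g$. Tile the set of such points by countably many closed cubes, each inside one of these neighborhoods. On the interior of the $i$th cube put $\mathcal R=g+b_i$, with vectors $b_i$ chosen to make the images disjoint. Then $\mathcal R$ determines all $g_v$ almost everywhere, so it is sufficient. ∎

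### S2. Proof of Theorem 1

**Lemma 1.** *Suppose that a regular sufficient reduction of dimension $k$ exists for a set of $\Gamma$ of positive measure. Let $B\in\mathbb R^{m\times d}$ be such that no nonzero polynomial of degree at most $n$ vanishes on $B\mathcal V$. Then, for all $a$ and all $A\in\mathbb R^{p\times m}$, the partial derivatives of orders $1,\ldots,n$ of $t\mapsto s(a+At)$ at zero span at most $k$ dimensions.*

*Proof.* By Proposition 1 and analyticity, $\dim\mathcal S(a,\Gamma)\le k$ for all $a$ and $\Gamma$. For each multi-index $\nu$ with $1\le|\nu|\le n$, there are finitely supported weights $\omega_\nu$ on $B\mathcal V$ such that

$$\sum_t\omega_\nu(t)t^\mu=1(\mu=\nu)\qquad\text{for }|\mu|\le n.$$

These weights sum to zero. Hence $h^{-|\nu|}\sum_t\omega_\nu(t)s(a+hAt)$ lies in $\mathcal S(a,-hAB)$. As $h\to0$, it tends to the derivative of order $\nu$ divided by $\nu!$. The rank bound passes to the limit. ∎

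Let $\kappa'$ be the largest integer such that $\partial_\gamma s(a),\ldots,\partial^{\kappa'}_\gamma s(a)$ are linearly independent for some $(a,\gamma)$. They are then independent on an open set of full measure. On this set, $\partial_\gamma^{\kappa'+1}s$ is a combination of them with analytic coefficients. Differentiating along $\gamma$ shows that all higher derivatives lie in the same span. Consequently the space

$$\begin{aligned}\mathcal T_a(\gamma)&=\operatorname{span}\{s(a+t\gamma)-s(a):t\in\mathbb R\}\\&=\operatorname{span}\{\nabla L_{a,j}(\gamma):j\ge2\}\end{aligned}\tag{S.1}$$

has dimension at most $\kappa'$ for all $(a,\gamma)$. The second equality follows from analyticity and (2.3).

The number of algebraically independent members of a family of polynomials is the generic rank of their gradients. Thus $\kappa'=\kappa$. Moreover, for almost every $a$, the forms $L_{a,2},\ldots,L_{a,\kappa+1}$ are a transcendence basis of the field $\mathbb R(L_{a,2},L_{a,3},\ldots)$. Call such a point $a$ *generic*.

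*(a)* Choose $b$ such that $b^\top\mathcal V$ has at least $k+2$ points. Lemma 1, with $B=b^\top$, $A=\gamma$ and $n=k+1$, gives $\kappa'\le k$.

*(b)* Move a generic point to the origin, and write $L_j=L_{0,j}$, $P_j=L_{j+1}$ and $c=s(0)$. The field $\mathbb R(L_2,L_3,\ldots)$ is a subfield of $\mathbb R(x)$, so it is finitely generated. It is therefore a finite extension of $\mathbb R(P_1,\ldots,P_\kappa)$, and some finite linear combination $P_*$ of the $L_j$ is a primitive element.

Every $L_j$, $j\ge2$, is now a rational function of $P_1,\ldots,P_\kappa,P_*$. Outside the null set where some denominator vanishes, these polynomials determine all such $L_j(x)$. Hence they determine the analytic function $t\mapsto\ell(tx)-tc^\top x$, and in particular its value at $t=1$. This is (2.4).

*(c)* By (S.1), on an open set of full measure, $s(x)-c$ lies in the span of $\nabla P_1(x),\ldots,\nabla P_\kappa(x)$. For $x$ in this set, analyticity in $v$ gives

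$$\mathcal S(x,\Gamma)\subseteq\operatorname{span}\{\nabla P_j(x-\Gamma v):j\le\kappa,\ v\in\mathbb R^d\}.$$

Since $\nabla P_j$ has degree $j$, the right side has dimension at most

$$\sum_{j=1}^\kappa\binom{d+j}{d}=\binom{d+\kappa+1}{\kappa}-1.$$

Now apply Proposition 1. If $d=1$, then $\mathcal S(x,\Gamma)\subseteq\mathcal T_x(\Gamma)$ gives the upper bound $\kappa$. Part (a), with $k=\kappa-1$, gives the matching lower bound. ∎

### S3. Proof of Theorem 2

Under (ii), each difference $P_j(x-\Gamma v)-P_j(x)$ depends on $x$ only through $\Gamma^\top\nabla q(x)$. Thus $f(x-\Gamma v)$ is $e^{P_0(x)}$ times a function of $v$ and (3.6). This proves the sufficiency of (3.6), and hence (i).

Now assume (i). Both statements are invariant under affine changes of coordinates. Lemma 1, with $B=I_d$ and all $n$, gives

$$\dim\{\mathcal T_a(x_1)+\cdots+\mathcal T_a(x_d)\}\le d+r\tag{S.2}$$

for all $a,x_1,\ldots,x_d$.

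Let $\Omega$ be the open set on which $\nabla^2\ell$ is negative definite. It is nonempty. Indeed, by (C), for all small $c$ the function $\ell(x)-c^\top x$ has an interior maximum on a fixed large ball. By Sard's theorem, $c$ can be chosen to be a regular value of $s$, and the maximizer then belongs to $\Omega$.

Call $a\in\Omega$ *axial* if there are affine coordinates $(u,z)$ with origin $a$ and $\dim u\le r$ in which

$$\ell(u,z)=c^\top z+F(u,\|z\|^2).\tag{S.3}$$

Steps 1 and 2 show that almost every point of $\Omega$ is axial. Step 3 compares two axial points.

**Step 1: a dimension count.** Take a generic $a\in\Omega$. Choose coordinates with $a=0$ and $\nabla^2\ell(0)=-I_p$, and drop the subscript $a$. Then $x\in\mathcal T(x)$. It is enough to find a subspace $\mathcal C$ with $\dim\mathcal C\le r$ and

$$\mathcal T(x)\subseteq\mathcal C+\mathbb Rx\qquad\text{for almost every }x.\tag{S.4}$$

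To see this, let $u$ and $z$ be orthonormal coordinates on $\mathcal C$ and $\mathcal C^\perp$, and let $c=\nabla_z\ell(0)$. By (S.4), $\nabla_z\ell-c$ is parallel to $z$. Thus $\ell-c^\top z$ is constant on spheres in $z$, which is (S.3).

Let $D_j$ be the maximal dimension of $\mathcal T(x_1)+\cdots+\mathcal T(x_j)$, with $D_0=0$. It is attained for almost every tuple. The increments $\delta_j=D_j-D_{j-1}$ are nonincreasing, since the dimension of $\mathcal T(x)$ modulo a subspace cannot grow when that subspace is enlarged. They are positive for $j\le d$, since $D_d<p$ and $x\in\mathcal T(x)$. By (S.2), $D_d\le 2d$. Hence either $\delta_d=1$, or all $d$ increments equal $2$. In the latter case $\kappa=2$ and $r=d\ge1$.

Suppose that $\delta_d=1$. For almost every $(x_1,\ldots,x_d)$, the spaces

$$\mathcal M=\sum_j\mathcal T(x_j),\qquad\mathcal C_i=\sum_{j\ne i}\mathcal T(x_j)$$

have dimensions $D_d$ and $D_d-1$, and $x_i\notin\mathcal C_i$. Fix such a tuple.

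For $x\notin\mathcal M$, the maximality of $D_d$ gives $\mathcal T(x)\subseteq\mathcal C_i+\mathbb Rx$ for each $i$. The coefficient of $x$ in these decompositions does not depend on $i$, because $x\notin\mathcal M$. Thus (S.4) holds with $\mathcal C=\bigcap_i\mathcal C_i$. Finally, $\sum_jt_jx_j\in\mathcal C_i$ implies $t_i=0$. So $x_1,\ldots,x_d$ are independent modulo $\mathcal C$, and $\dim\mathcal C\le D_d-d\le r$.

**Step 2: the case $\kappa=2$ and $r\ge1$.** Keep the coordinates of Step 1, so that $L_2=-x^\top x/2$. Let $\mathcal O$ be the ring of polynomial functions on the complex quadric $x^\top x=1$. The quadric is smooth and rational, so $\mathcal O$ is integrally closed and its fraction field is purely transcendental over $\mathbb C$.

Define the degree of an element of $\mathcal O$ as the least degree of a polynomial representing it. Since $x^\top x$ is irreducible for $p\ge3$, degrees add under multiplication. In particular, all units of $\mathcal O$ are constant.

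Let $\bar L_j\in\mathcal O$ be the restriction of $L_j$. The ratios $L_j^2/L_2^j$ are homogeneous of degree zero, so $L_2$ is transcendental over the field that they generate. As $\kappa=2$, that field has transcendence degree at most one. The same therefore holds for the field generated by the $\bar L_j$, $j\ge2$. Its transcendence degree is exactly one, because $\bar L_3$ is odd and nonzero.

We use the extended Lüroth theorem (Igusa, 1951): a subfield of $\mathbb C(t_1,\ldots,t_n)$ of transcendence degree one over $\mathbb C$ has the form $\mathbb C(g)$. Thus $\bar L_j=R_j(g)$ for rational functions $R_j$.

After a Möbius change of $g$, we may assume that $R_3$ has a pole at infinity. Then $g$ is integral over $\mathbb C[\bar L_3]$, so $g\in\mathcal O$. Write $R_j=A/B$ in lowest terms. Bézout's identity shows that $B(g)$ is a unit of $\mathcal O$, so every $R_j$ is a polynomial. Hence $\deg g$ divides $\deg\bar L_3$, which is $1$ or $3$ by oddness.

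If $\deg g=1$, we may take $g=b^\top x$. The ring $\mathbb C[g]=\mathcal O\cap\mathbb C(g)$ is stable under conjugation of coefficients, so $b$ may be taken real. By homogeneity, $\nabla L_j(x)\in\operatorname{span}(b,x)$ for all $j\ge2$. This is (S.4), and $a$ is axial.

If $\deg g=3$, then $L_2$ does not divide $L_3$, and we may take $g=\bar L_3$. Both $\bar L_4$ and $\bar L_5$ have degree less than six, so they are affine in $g$. Parity and homogeneity give

$$L_{a,4}\in\mathbb R\,L_{a,2}^2,\qquad L_{a,5}\in\mathbb R\,L_{a,2}L_{a,3},\qquad L_{a,2}\nmid L_{a,3}.\tag{S.5}$$

Suppose that (S.5) holds on a set of positive measure in some ball within $\Omega$. By analyticity, throughout the ball

$$\partial_\gamma^4\ell=\alpha\,(\partial_\gamma^2\ell)^2\qquad\text{for all }\gamma,\tag{S.6}$$

with $\alpha$ an analytic function of $a$. Differentiation gives

$$\partial_\gamma^5\ell=(\partial_\gamma\alpha)(\partial_\gamma^2\ell)^2+2\alpha\,\partial_\gamma^2\ell\,\partial_\gamma^3\ell.$$

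Wherever (S.5) holds, its last two parts force $\nabla\alpha=0$. So $\alpha$ is constant, and (S.6) holds on $\mathbb R^p$.

If $\alpha\ne0$, then along any line $y=\alpha\partial_\gamma^2\ell$ solves $y''=y^2$ on all of $\mathbb R$. A nonconstant solution would be convex and unbounded above. It would then blow up in finite time, since $(y')^2-2y^3/3$ is constant. Thus $y=0$, which is false in $\Omega$. If $\alpha=0$, then $\ell$ has degree at most three, and (C) makes it quadratic. This contradicts $\kappa=2$. Hence (S.5) holds only on a null set, and almost every point of $\Omega$ is axial.

**Step 3: two axial points.** Fix an axial point $a$, with representation (S.3). If $\dim u<r$, then (3.5) holds with $P_0=c^\top z$ and $P_1=\|z\|^2$. So assume $\dim u=r$.

Write $t=\|z\|^2$. We have $\nabla_z\ell=c+\lambda z$ with $\lambda=2\partial_tF$. The function $\lambda$ is analytic on $\mathbb R^p$, since $\partial_{z_1}\ell-c_1$ vanishes on $z_1=0$. It is not identically zero, since $a\in\Omega$.

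Let $\mathcal F$ be the span of the functions $1,s_1,\ldots,s_p$, so that $\dim\mathcal F\le p+1$. The functions $\lambda\,b^\top z$ form a subspace $\mathcal E\subseteq\mathcal F$ of dimension $p-r$, and they all vanish at $a$. Choose a second axial point $a'$ at which $\lambda z\ne0$, and define $\lambda'$ and $\mathcal E'$ in the same way. Then

$$\dim(\mathcal E\cap\mathcal E')\ge p-2r-1\ge2.$$

Hence $\lambda A_i=\lambda'A_i'$ for $i=1,2$, where $A_1,A_2$ are independent linear forms in $z$ and $A_1',A_2'$ are affine. It follows that $A_1A_2'=A_2A_1'$. By unique factorization, $A_1'$ is a constant multiple of $A_1$, so $\lambda'$ is a constant multiple of $\lambda$.

We cannot have $\mathcal E'\subseteq\mathcal E$. The dimensions would force equality, whereas some member of $\mathcal E$ does not vanish at $a'$. Therefore $\mathcal F$ contains a function $\lambda\cdot(\beta_0+\beta^\top u+b^\top z)$ with $(\beta_0,\beta)\ne0$. Express it through $1$ and the components of $s$, and take the part that is even in $z$. For some constants $\alpha\in\mathbb R^r$ and $c_0$, this gives

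$$\alpha^\top\nabla_uF+2(\beta_0+\beta^\top u)\,\partial_tF=c_0.\tag{S.7}$$

If $\alpha=0$, then $c_0\ne0$, so $\beta_0+\beta^\top u$ never vanishes. Thus $\beta=0$ and $\lambda$ is constant. We obtain (3.5) with $P_0=c^\top z+\lambda\|z\|^2/2$ and $P_j=u_j$.

If $\alpha\ne0$, change $u$ linearly so that $\alpha=(1,0,\ldots,0)^\top$. Let $B(u)$ be a polynomial of degree at most two with $\partial B/\partial u_1=2(\beta_0+\beta^\top u)$, and put $q=\|z\|^2-B(u)$. Fix the values of $q,u_2,\ldots,u_r$. By (S.7), the function $F\{u,q+B(u)\}-c_0u_1$ is constant on each interval of $u_1$ on which $q+B(u)\ge0$.

Suppose that $\beta_1>0$. For large $q$ this interval is $\mathbb R$. Taking $z\perp c$, we get a curve on which $\ell=c_0u_1+\text{constant}$ for all $u_1\in\mathbb R$. This contradicts (C). Therefore $\beta_1\le0$, and $\{u_1:q+B(u)\ge0\}$ is always connected. Hence

$$\ell=c^\top z+c_0u_1+G(q,u_2,\ldots,u_r),$$

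which proves (ii).

**Step 4: failure at $r=d+1$.** Let $f$ be the equal mixture of $N(0,I_p)$ and $N(0,\Lambda^{-1})$, where $\Lambda$ has distinct eigenvalues. Then

$$\{\Gamma^\top x,\ \Gamma^\top\Lambda x,\ x^\top(\Lambda-I_p)x\}$$

is a sufficient reduction of dimension $2d+1$.

Up to a matrix of rank one, $-\nabla^2\ell(x)$ equals $\pi(x)I_p+\{1-\pi(x)\}\Lambda$, where $\pi(x)$ is the posterior weight of the first component. At two points with different weights, every nontrivial linear combination of the two Hessians has rank at least $p-2$.

Under (3.5), on an open set where $(P_1,\ldots,P_r)$ has constant rank, each Hessian is a multiple of $\nabla^2q$ plus a matrix of rank at most $r$. Any two of them then have a nontrivial combination of rank at most $2r=2d+2$. This is impossible for $p>2d+4$. ∎

### S4. Proof of Theorem 3

Fix $\Gamma$. The vector $X$ is equivalent to $(\hat v,\xi)$, and $e=\hat v-v_Y$ is a function of $\epsilon$. By the chain rule and the independence of $Y$ and $\epsilon$,

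$$\begin{aligned}I(Y;X\mid\hat v,\hat J)&=I(Y;\xi\mid\hat v,\hat J)\le I(Y,e;\xi\mid\hat J)\\&=I(e;\xi\mid\hat J)\le\mathcal D(\Gamma).\end{aligned}$$

The last inequality holds because replacing the law of $e$ given $\hat J$ by $N(0,I_d/\hat J)$ can only increase the average divergence.

Now let $\Gamma$ be uniform. Constants $C$ depend only on $K$. Define

$$\eta(x)=\mathrm E(W\mid\epsilon=x)=x+s(x),\qquad\Sigma(x)=\operatorname{Var}(W\mid\epsilon=x)=\nabla\eta(x),$$

and $\sigma(x)=\operatorname{tr}\Sigma(x)/p$. For all $x$, we have $\|\eta(x)\|^2\le Kp$ and $\|\Sigma(x)\|_F\le\operatorname{tr}\Sigma(x)\le Kp$.

Put $\zeta=\eta(\epsilon)-\eta(\xi)$. The score of $\rho$ at $U$ is $\Gamma^\top s(\epsilon)$. The Gaussian logarithmic Sobolev inequality (Gross, 1975) states that

$$\operatorname{KL}\{\rho\,\|\,N(m,I_d/J)\}\le\frac1{2J}\int\|\nabla\log\rho(u)+J(u-m)\|^2\rho(du).$$

It yields

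$$\mathrm E\,\mathcal D(\Gamma)\le18K\,\mathrm E\big\|\Gamma^\top\zeta-\{1-J(\xi)\}U\big\|^2.\tag{S.8}$$

We bound the right side using three lemmas. The order $p^{3/2}$ in the first, and the use of a change of measure to compare estimation errors, are related to the bounds on phase transitions in Dytso et al. (2018).

**Lemma 2.** *$\mathrm E\|\Sigma(\epsilon)\|_F^2\le Cp^{3/2}$ and $\mathrm E\{1-J(\epsilon)-\sigma(\epsilon)\}^2\le C/p$.*

*Proof.* Let $H=\nabla s$ and $h=\operatorname{tr}H+\|s\|^2$, all evaluated at $\epsilon$. Then $s=-\mathrm E(Z\mid\epsilon)$ and $h=\mathrm E(\|Z\|^2-p\mid\epsilon)$. Hence $\mathrm Eh^2\le2p$ and $\mathrm E\|s\|^4\le p(p+2)$. Integration by parts gives

$$\mathrm E(h\|s\|^2)=-2\mathrm E(s^\top Hs),\qquad\mathrm E(h\operatorname{tr}H)=\mathrm E\|H\|_F^2+\mathrm E(s^\top Hs).$$

Therefore

$$\mathrm E\|H\|_F^2=\mathrm Eh^2-\tfrac12\mathrm E(h\|s\|^2)\le Cp^{3/2}.$$

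Since $\Sigma=I_p+H$, the first claim follows.

Next, $-\epsilon^\top s=\mathrm E(\epsilon^\top Z\mid\epsilon)$ has mean $p$ and variance at most $(K+2)p$. With probability at least $1-C/p$, we thus have $-\epsilon^\top s\ge p/2$ and $\|\epsilon\|^2\le9Kp$, and so $\|s\|^2/p\ge1/(36K)$. On this event $J=\min(\|s\|^2/p,1)$. As $1-\sigma=(\|s\|^2-h)/p\le1$, it follows that $|1-J-\sigma|\le|h|/p$. Off the event, $|1-J-\sigma|\le K+1$. ∎

Let $b=\|U\|^2/\|\epsilon\|^2$. It is independent of $(W,Z)$, with $\mathrm Eb=d/p$ and $\mathrm Eb^2\le3d^2/p^2$. We can write

$$\xi=(1-b)\epsilon-\sqrt{b(1-b)}\,\|\epsilon\|\,\theta,\tag{S.9}$$

where, given $(W,Z,b)$, the vector $\theta$ is uniform on the unit sphere of $\epsilon^\perp$.

**Lemma 3.** *Given $b$, the total variation distance between the laws of $(W,\xi)$ and $(W,\epsilon)$ is at most $Cb\sqrt p$.*

*Proof.* Let $Tx$ be a uniformly chosen point with the same norm as $x$, at angle $\arcsin\sqrt b$ from $x$. Then $\xi$ is distributed as $\sqrt{1-b}\,T\epsilon$. The Markov kernel $T$ is symmetric with respect to Lebesgue measure, and $w^\top Tx$ and $x^\top Tw$ have the same law. With $\varphi$ the standard normal density, $T(w+Z)$ therefore has density $\mathrm E\varphi(Tx-w)=\mathrm E\varphi(x-Tw)$.

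Thus, given $W=w$, the vector $\xi$ is distributed as $w'+\sqrt{1-b}\,Z$, where $w'=\sqrt{1-b}\,Tw$ is independent of $Z$. Replacing $\sqrt{1-b}\,Z$ by $Z$ costs at most $Cb\sqrt p$ in total variation.

Let $w''$ be an independent copy of $w'$, and let $\theta',\theta''$ be independent and uniform on the unit sphere of $\mathbb R^{p-1}$. The inequality $\operatorname{KL}\le\log(1+\chi^2)$ gives

$$\begin{aligned}\operatorname{KL}(w'+Z\,\|\,w+Z)&\le\log\mathrm Ee^{(w'-w)^\top(w''-w)}\\&=b^2\|w\|^2+\log\mathrm Ee^{b(1-b)\|w\|^2\theta'^\top\theta''}\\&\le b^2\|w\|^2+\frac{b^2\|w\|^4}{2(p-1)}\le2K^2pb^2.\end{aligned}$$

Pinsker's inequality completes the proof. ∎

**Lemma 4.** *If $\theta$ is uniform on the unit sphere of $\mathbb R^n$ and $\psi:\mathbb R^n\to\mathbb R^n$ is smooth, then, with all functions evaluated at $\theta$,*

$$\mathrm E\big[(n-1)\theta^\top\psi-\operatorname{tr}\{\nabla\psi\,(I_n-\theta\theta^\top)\}\big]^2\le(n+1)\mathrm E\|\psi\|^2+\mathrm E\|\nabla\psi\|_F^2.$$

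*Proof.* For a Lipschitz field $\Phi$ and $N\sim N(0,I_n)$, the second-order Stein formula (Bellec and Zhang, 2021) gives

$$\mathrm E\{N^\top\Phi(N)-\operatorname{div}\Phi(N)\}^2\le\mathrm E\|\Phi(N)\|^2+\mathrm E\|\nabla\Phi(N)\|_F^2.$$

Take $\Phi(x)=\|x\|\psi(x/\|x\|)$ and $\theta=N/\|N\|$. Then $\nabla\Phi=\psi\theta^\top+\nabla\psi\,(I_n-\theta\theta^\top)$. Apply Jensen's inequality conditionally on $\theta$. ∎

We draw two consequences from Lemma 3. First, $W$ is conditionally independent of $(\xi,b)$ given $\epsilon$, so

$$\mathrm E(\|\zeta\|^2\mid b)=\mathrm E\{\|W-\eta(\xi)\|^2\mid b\}-\mathrm E\|W-\eta(\epsilon)\|^2\le Cbp^{3/2}.\tag{S.10}$$

Second, $\|U\|^2\le b\{9Kp+\|\epsilon\|^21(\|Z\|^2>4p)\}$, and the last term in braces has bounded mean. Hence, for any function $0\le\Psi\le1$,

$$\mathrm E\{\|U\|^2\Psi(\xi)\}\le C\{d\,\mathrm E\Psi(\epsilon)+d^2/\sqrt p\}.$$

Together with Lemma 2, this gives

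$$\mathrm E\Big(\|U\|^2\big[p^{-2}\|\Sigma(\xi)\|_F^2+\{1-J(\xi)-\sigma(\xi)\}^2\big]\Big)\le Cd^2/\sqrt p.\tag{S.11}$$

Call a random quantity *negligible* if its mean square is at most $Cd^2/\sqrt p$. By (S.8) and (S.11), it remains to show that $\Gamma^\top\zeta-\sigma(\xi)U$ is negligible.

Given $(\epsilon,b,\theta)$, the span of $\Gamma$ is the sum of two orthogonal parts. One is the line through

$$\Gamma U/\|U\|=\sqrt b\,\epsilon/\|\epsilon\|+\sqrt{1-b}\,\theta.$$

The other is a uniform $(d-1)$-dimensional subspace of $\{\epsilon,\theta\}^\perp$. The projection of $\zeta$ on the latter has mean square at most $d\,\mathrm E\|\zeta\|^2/(p-2)$, so it is negligible by (S.10). The same bound shows that $\sqrt b\,\|\zeta\|$ is negligible. We are left with

$$\sqrt{1-b}\,\theta^\top\zeta-\sigma(\xi)\|U\|.\tag{S.12}$$

Condition on $(\epsilon,b)$, and apply Lemma 4 in $\epsilon^\perp$ to the projection of $\zeta$, viewed as a function of $\theta$. By (S.9), its derivative is $\sqrt{1-b}\,\|U\|$ times the compression of $\Sigma(\xi)$ to $\epsilon^\perp$. With $\Pi$ the projection on $\{\epsilon,\theta\}^\perp$, we obtain

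$$\mathrm E\left[\theta^\top\zeta-\sqrt{1-b}\,\|U\|\frac{\operatorname{tr}\{\Pi\Sigma(\xi)\}}{p-2}\right]^2\le\frac{p\,\mathrm E\|\zeta\|^2+\mathrm E\{\|U\|^2\|\Sigma(\xi)\|_F^2\}}{(p-2)^2}.$$

By (S.10) and (S.11), the right side is at most $Cd^2/\sqrt p$. Finally,

$$\left|(1-b)\frac{\operatorname{tr}\{\Pi\Sigma(\xi)\}}{p-2}-\sigma(\xi)\right|\le C\left\{\frac{\|\Sigma(\xi)\|_F}{p}+b+\frac1p\right\}.$$

The product of this bound with $\|U\|$ is negligible, by (S.11) and $\mathrm E\{\|U\|^2(b+1/p)^2\}\le Cd^2/p$. Hence (S.12) is negligible. ∎

### S5. Proof of Theorem 4

We use a random code at capacity. The truncation below is the usual one for the critical random energy model (Bovier et al., 2002).

Let $M=\lceil2^{p/2}\rceil$, draw $w_1,\ldots,w_M$ independently from $N(0,I_p)$, and let $W$ be uniform on these points. When averaging over the code, we may take $\epsilon=w_1+Z$. Let $\tau\le1$ be the total variation distance from $\rho$ to the set of normal laws. We show that $\mathrm E\tau^2\ge c/\sqrt p$.

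Let $\varphi_2$ be the $N(0,2I_p)$ density, and put

$$\Lambda_j(x)=\frac{\varphi(x-w_j)}{M\varphi_2(x)}.$$

Then $\mathrm E\Lambda_j(x)=1/M$. Tilting the law of $w_j$ by $M\Lambda_j(x)$ gives $w_j=x/2+N/\sqrt2$, with $N$ standard normal. This is also the law of $w_1$ given $\epsilon=x$. Under it,

$$\log\Lambda_j(x)=\|x\|^2/8+x^\top N/\sqrt8-\|N\|^2/4+o(1).\tag{S.13}$$

Suppose that $(\|x\|^2-2p)/\sqrt p\to t$. Then (S.13), divided by $\sqrt p$, converges in law to $N(t/8,3/8)$. Let $\pi(t)>0$ be the probability that this limit is negative. Under the original law,

$$\sum_{j\ge2}\Lambda_j(x)\to\pi(t)\quad\text{in probability}.\tag{S.14}$$

Indeed, the terms with $\log\Lambda_j<-p^{1/4}$ have a sum with mean tending to $\pi(t)$ and variance at most $\exp(-p^{1/4})$. The terms with $|\log\Lambda_j|\le p^{1/4}$ have a sum with mean tending to zero. With probability at least $1-\exp(-p^{1/4})$ there are no other terms.

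Consider the event $A$ on which

$$\big|\|\epsilon\|^2-2p\big|\le\sqrt p,\qquad|\log\Lambda_1(\epsilon)|\le1,\qquad\|\Gamma^\top\epsilon\|^2+\|\Gamma^\top Z\|^2\le8d.$$

The first condition has probability bounded away from zero. Given such an $\epsilon$, the second has probability at least $c/\sqrt p$. To see this, restrict the component of $N$ along $\epsilon$ in (S.13) to $[-1,1]$, and note that the $\chi^2_{p-1}$ density is of order $p^{-1/2}$ within $O(\sqrt p)$ of its mean. The first two conditions imply $\|\epsilon\|^2+\|Z\|^2\le4p$ for large $p$, so the third has conditional probability at least $1/2$. Thus $P(A)\ge c/\sqrt p$.

We claim that $\mathrm E(\tau^2\mid w_1,Z,\Gamma)$ is bounded away from zero on $A$, uniformly for large $p$. If not, there is a sequence of values of $(w_1,Z,\Gamma)$ in $A$ along which $\tau\to0$ in probability. Pass to a subsequence on which $(\|\epsilon\|^2-2p)/\sqrt p$, $\Lambda_1(\epsilon)$, $\Gamma^\top\epsilon$ and $\Gamma^\top Z$ converge, to $t$, $\lambda>0$, $\alpha$ and $\beta$, respectively.

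The density of $\rho$ at $U+v$ is proportional to

$$\begin{aligned}F_p(v)=\frac{f(\epsilon+\Gamma v)}{\varphi_2(\epsilon)}={}&\Lambda_1(\epsilon)e^{-v^\top\Gamma^\top Z-\|v\|^2/2}\\&+e^{-v^\top\Gamma^\top\epsilon/2-\|v\|^2/4}\sum_{j\ge2}\Lambda_j(\epsilon+\Gamma v).\end{aligned}$$

The conditional mean of $\int F_p$ is bounded. By (S.14), for each $v$, $F_p(v)$ converges in probability to

$$F(v)=\lambda e^{-v^\top\beta-\|v\|^2/2}+\pi(t)e^{-v^\top\alpha/2-\|v\|^2/4}.$$

Since $\tau\to0$, there are random quadratic polynomials $q_p$ with $\int|F_p-e^{q_p}|\to0$ in probability. Along a further subsequence, almost surely, $q_p\to\log F$ in measure on the unit ball. Thus $\log F$ is quadratic there, and by analyticity everywhere. But $\log F$ differs from a quadratic by a bounded nonconstant function. This contradiction proves the claim, and so $\mathrm E\tau^2\ge c/\sqrt p$.

By a Chernoff bound, the probability that some $\|w_j\|^2$ exceeds $6p$ is at most $Me^{-1.6p}=o(p^{-1/2})$. Hence some fixed code satisfies (4.7) with $K=6$ and has $\mathrm E\tau^2\ge c/(2\sqrt p)$. Pinsker's inequality completes the proof. ∎

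## References

Barankin, E. W. and M. Katz (1959). Sufficient statistics of minimal dimension. *Sankhyā 21*, 217–246.

Barankin, E. W. and A. P. Maitra (1963). Generalization of the Fisher–Darmois–Koopman–Pitman theorem on sufficient statistics. *Sankhyā A 25*, 217–244.

Bellec, P. C. and C.-H. Zhang (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *The Annals of Statistics 49*, 1864–1903.

Bovier, A., I. Kurkova, and M. Löwe (2002). Fluctuations of the free energy in the REM and the $p$-spin SK models. *The Annals of Probability 30*, 605–651.

Bura, E., S. Duarte, and L. Forzani (2016). Sufficient reductions in regressions with exponential family inverse predictors. *Journal of the American Statistical Association 111*, 1313–1329.

Bura, E. and L. Forzani (2015). Sufficient reductions in regressions with elliptically contoured inverse predictors. *Journal of the American Statistical Association 110*, 420–434.

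Cook, R. D. (2007). Fisher lecture: Dimension reduction in regression. *Statistical Science 22*, 1–26.

Cook, R. D. and L. Forzani (2008). Principal fitted components for dimension reduction in regression. *Statistical Science 23*, 485–501.

Diaconis, P. and D. Freedman (1984). Asymptotics of graphical projection pursuit. *The Annals of Statistics 12*, 793–815.

Dytso, A., R. Bustin, D. Tuninetti, N. Devroye, H. V. Poor, and S. Shamai (2018). On the minimum mean $p$th error in Gaussian noise channels and its applications. *IEEE Transactions on Information Theory 64*, 2012–2037.

Gower, J. C. (1968). Adding a point to vector diagrams in multivariate analysis. *Biometrika 55*, 582–585.

Gross, L. (1975). Logarithmic Sobolev inequalities. *American Journal of Mathematics 97*, 1061–1083.

Hall, P. and K.-C. Li (1993). On almost linearity of low dimensional projections from high dimensional data. *The Annals of Statistics 21*, 867–889.

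Igusa, J. (1951). On a theorem of Lüroth. *Memoirs of the College of Science, University of Kyoto, Series A 26*, 251–253.

Koopman, B. O. (1936). On distributions admitting a sufficient statistic. *Transactions of the American Mathematical Society 39*, 399–409.

Lee, K.-Y., B. Li, and F. Chiaromonte (2013). A general theory for nonlinear sufficient dimension reduction: Formulation and estimation. *The Annals of Statistics 41*, 221–249.

Reeves, G. (2016). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Timorin, V. (2012). Planarizations and maps taking lines to linear webs of conics. *Mathematical Research Letters 19*, 899–907.

Xu, P. and T. Wang (2021). On supervised reduction and its dual. *Statistica Sinica*. doi:10.5705/ss.202017.0532.

Yang, J., G. O. Roberts, and J. S. Rosenthal (2020). Optimal scaling of random-walk Metropolis algorithms on general target distributions. *Stochastic Processes and their Applications 130*, 6094–6132.
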